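# Optimal Sparsity Exponents for $\mathcal C$-Bound Minimization over Stumps, Conjunctions and Linear Classifiers with Noisy Binary Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

CqBoost [Roy et al., 2016] minimizes the $\mathcal C$-bound by column generation and is observed to return sparse majority votes. The general guarantee available for its output is Carathéodory's bound of $m+1$ voters for $m$ examples. We determine the worst-case growth exponent when the labels are binary and noisy, the dimension is fixed, the inputs satisfy density conditions, and the first moment of the margin is bounded away from zero. With high probability, every basic solution has at most $m^{1/3+o(1)}$ decision stumps or conjunctions of stumps, and at most $m^{d/(2d+1)+o(1)}$ linear classifiers on the $d$-dimensional sphere. Neither exponent can be lowered. The guarantee holds simultaneously along the regularization path, and it extends to the logistic and exponential losses with bounded total weight. Some condition on the voters is necessary: for one set of VC dimension at most 3, every solution has linearly many voters.

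## 1 INTRODUCTION

A majority vote is cheaper to evaluate and easier to read when few voters take part in it. Totally corrective boosting algorithms, such as LPBoost [Demiriz et al., 2002], MDBoost [Shen and Li, 2010] and those of Shen et al. [2013], are valued for this reason. They solve a convex program over a very large set of voters, and most of the optimal weights turn out to be zero.

The $\mathcal C$-bound [Lacasse et al., 2006] controls the risk of a vote through two moments of its margin. Laviolette et al. [2011] turned it into a quadratic program. Roy et al. [2016] derived from it the column generation algorithm CqBoost, with the aim of obtaining sparse votes over possibly infinite sets of voters. Their experiments use a stopping tolerance of $10^{-6}$ on at most 500 examples, so the sparsity they report belongs to an essentially exact solution. Nothing in the program limits the number of voters, and the question is why this number is small.

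For Gaussian labels, Stein's formula gives an answer: the expected dimension of the optimal face equals the degrees of freedom of the fit [Meyer and Woodroofe, 2000, Tibshirani and Taylor, 2012]. The argument differentiates the solution with respect to the data. In a classification problem with binary voters, every label and every prediction is $\pm1$. There is nothing to differentiate, and exact ties between voters have positive probability. We show that the Gaussian conclusion can then fail completely.

We prove that it does hold, up to a factor $m^{o(1)}$, for decision stumps, conjunctions of stumps and linear classifiers. We assume label noise, a fixed dimension, density conditions on the inputs and a bounded total weight. The main theorem concerns all votes at once, optimal or not: with high probability, no vote leaves a residual for which many linearly independent voters have a nearly maximal edge. It therefore covers hyperparameters chosen from the data, small stopping tolerances and several losses. The results are asymptotic in $m$. They count the voters in the output, and do not bound the number of iterations.

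Section 2 recalls CqBoost and introduces the voters. Section 3 states the guarantees. Section 4 develops an anti-concentration tool for discrete data, which Section 5 applies to each set of voters. Section 6 discusses earlier work, and Section 7 concludes. The lower bound is proved in Appendix A.

## 2 THE $\mathcal C$-BOUND AND CQBOOST

Let $S=\{(x_i,y_i)\}_{i=1}^m$ be drawn i.i.d. from a distribution $D$ on $\mathcal X\times\{-1,1\}$. Let $\mathcal H$ be a set of classifiers that is closed under negation. The *column* of $h$ is the vector $(h(x_1),\dots,h(x_m))$. There are finitely many columns, so it suffices to consider finitely supported distributions $Q$ on $\mathcal H$. Write

$$f_Q(x)\triangleq\mathop{\mathbf E}_{h\sim Q}h(x),\qquad \mu_1(Q)\triangleq\frac1m\sum_i y_if_Q(x_i),\qquad \mu_2(Q)\triangleq\frac1m\sum_i f_Q(x_i)^2 .$$

When $\mu_1>0$, the empirical risk of the majority vote is at most the $\mathcal C$-bound $1-\mu_1^2/\mu_2$. Given a hyperparameter $\mu>0$, CqBoost solves

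$$\text{minimize }\ \mu_2(Q)\qquad\text{subject to }\ \mu_1(Q)\ge\mu. \tag{1}$$

(The constraint is printed with the opposite sign in Roy et al. [2016], which would make the zero vote optimal.)

**Definition 1.** *A feasible $Q$ is an $\epsilon$-solution of (1) if there are $\tau\ge0$ and $\nu$ such that the quantity*

$$\frac2m\sum_i\big(\tau y_i-f_Q(x_i)\big)h(x_i)$$

*equals $\nu$ for every $h$ of positive weight and is at most $\nu+\epsilon$ for every $h\in\mathcal H$.*

This is the stopping test of CqBoost. By the Karush-Kuhn-Tucker conditions, exact solutions are $0$-solutions.

The *rank* of a set of voters is the dimension spanned by their columns, and the rank of $Q$ is that of its support. We call $Q$ *basic* if the columns of its voters are affinely independent. A basic $Q$ of rank $k$ has at most $k+1$ voters. By Carathéodory's theorem, any $Q$ can be made basic without changing its margins on $S$.

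A small VC dimension does not make the solutions sparse.

**Proposition 1.** *Let $\mathcal H=\{\pm g_a:a\in[0,1]\}$, where $g_a(a)=-1$ and $g_a(x)=1$ for $x\ne a$. This set has VC dimension at most 3. If $S$ has distinct inputs, with $m_+$ positive and $m_-$ negative labels, then every solution of (1) has at least $\min(m_+,m_-)$ voters.*

*Proof.* Assume that both labels occur. The optimal vector $(f_Q(x_i))_i$ is unique by strict convexity, so by symmetry it is constant on each class.

Suppose that it takes the same value $f$ on both classes. Then $f\neq0$ because $\mu>0$. Let $r_i=\tau y_i-f$ and $R=\sum_ir_i$. By optimality, $\sum_ir_ih(x_i)\le fR$ for all $h$. This sum equals $R+2(\tau+f)$ for $g_a$ with $a$ a negative example, and $-R+2(\tau-f)$ for $-g_a$ with $a$ a positive example. Averaging with weights $(1+f)/2$ and $(1-f)/2$ gives $fR+2\tau+2f^2>fR$, a contradiction.

So the two values differ. A vote of $k$ voters is constant outside $k$ examples, which gives the result. $\square$

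We study the following two settings, in which $d\ge1$ and $\kappa>0$ are fixed.

**Definition 2.** *(C) Conjunctions. The inputs lie in $[0,1]^d$, and $1\le q\le d$. The voters are the conjunctions of $q$ conditions "attribute $j$ is below (or above) $\theta_j$" on distinct attributes, together with their negations. Any $q$ attributes have a joint density between $\kappa$ and $1/\kappa$. We set $\chi\triangleq1/3$.*

*(L) Linear classifiers. The inputs lie on the unit sphere of $\mathbb R^{d+1}$ and have a density at most $1/\kappa$. The voters are $\pm\operatorname{sgn}\langle \mathbf w,x\rangle$, where $\mathbf w$ ranges over a compact set of unit vectors. Each such $\mathbf w$ is orthogonal to a point that has a neighborhood on which the density is at least $\kappa$. We set $\chi\triangleq d/(2d+1)$.*

For $q=1$, setting (C) gives decision stumps. After a monotone change of each attribute, it then covers every input distribution with atomless marginals. Setting (L) covers all linear classifiers through the origin for nondegenerate Gaussian inputs. By homogeneous coordinates, it also covers affine classifiers on a convex body of $\mathbb R^d$ with a density bounded above and below, provided that their hyperplanes meet a fixed compact part of its interior.

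## 3 SPARSITY GUARANTEES

A *residual* is a function $\rho(y,a)$, locally Lipschitz in $a$, with $\rho(1,a)-\rho(-1,a)\ge1$. CqBoost uses $\rho(y,a)=y-a$. The logistic loss gives $y/(1+e^{ya})$, and the exponential loss gives $ye^{-ya}$. For a function $u$ on $\mathcal X$, let $r_u(x,y)\triangleq\rho(y,u(x))$, and write

$$\langle r,v\rangle_S\triangleq\sum_{i}r(x_i,y_i)\,v(x_i).$$

The quantity $\langle r_u,h\rangle_S$ is the *edge* of $h$.

**Theorem 1.** *In setting (C) or (L), suppose that $\kappa\le\Pr(y=1\,|\,x)\le1-\kappa$ for all $x$. Fix a residual $\rho$, a bound $B\ge1$ and $\alpha>0$. For all large enough $m$, the following holds with probability at least $1-1/m$. For every $Q$, every $c\in[0,B]$ and every $\gamma\ge1$, with $u=cf_Q$,*

$$\operatorname{rank}\Big\{h\in\mathcal H:\ \langle r_u,h\rangle_S\ge\max_{h'\in\mathcal H}\langle r_u,h'\rangle_S-\gamma\Big\}\ \le\ \gamma^2\,m^{\chi+\alpha}.$$

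No smoothness is required of $\Pr(y=1|x)$, and the threshold on $m$ depends on this function only through $\kappa$. Some noise is needed: if $y=h(x)$ and $u=h$, the residual $y-u$ vanishes and all voters are tied.

A minimizer of the logistic or exponential loss over votes of total weight at most $B$ is supported on voters of maximal edge. Theorem 1 therefore bounds its rank directly. For CqBoost we obtain the following.

**Corollary 1.** *Under the assumptions of Theorem 1 on $D$ and $\mathcal H$, fix $\mu_0\in(0,1)$ and $\alpha>0$. For all large enough $m$, with probability at least $1-1/m$, simultaneously for all $\mu\ge\mu_0$ and $0\le\epsilon\le\mu_0^2$, every $\epsilon$-solution of (1) has rank at most $(1+m\epsilon)^2\,m^{\chi+\alpha}$.*

*Proof.* Averaging over $Q$ in Definition 1 gives $\nu=2(\tau\mu_1-\mu_2)$. Closure under negation gives $\nu+\epsilon\ge0$. Since $\mu_2\ge\mu_1^2$, it follows that $\tau\ge\mu_0/2$. Apply Theorem 1 with $c=1/\tau$, $B=2/\mu_0$, $\gamma=1+m\epsilon/\mu_0$, and $\alpha/2$ in place of $\alpha$. $\square$

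The exponent $\chi$ cannot be lowered.

**Theorem 2.** *Consider uniform inputs, in setting (C), or in setting (L) with all unit vectors $\mathbf w$. Fix $\alpha>0$. For all large enough $m$, there is a label distribution with $1/4\le\Pr(y=1|x)\le3/4$ for which the following holds with probability at least $1-1/m$. For some feasible $\mu\ge1/200$, every solution of (1) has at least $m^{\chi-\alpha}$ voters.*

The proof of Theorem 1 has three steps. We first replace all residuals $r_u$ by a fixed finite family of weight functions. For each of them, we then show that $N$ well-placed ties between edges have a probability exponentially small in $N$. Finally, we extract such ties from any set of nearly maximal voters that has a large rank.

## 4 TIES BETWEEN EDGES ARE UNLIKELY

We may assume that $\alpha\le1/4$. Let $\beta\triangleq\alpha/(81d+66)$, and let $\Lambda$ be the power of two in $[m^\beta,2m^\beta)$. Set

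$$\delta\triangleq\Lambda^{-(8d+4)},\qquad K\triangleq m^\chi,\qquad N_0\triangleq\Lambda^6\delta^{-2}K,\qquad L\triangleq\lceil\log_2m\rceil .$$

The letter $C$ denotes constants that do not depend on $m$, $S$, $u$ or $\gamma$. We take $m$ large, so that $\Lambda$ exceeds any fixed power of $CL$.

### 4.1 Charts and Test Functions

We cover $\mathcal H$ by a constant number of parametrized families, called *charts*. It suffices to bound the rank within each chart.

**Conjunctions.** Fix the attributes, the directions of the conditions and the overall sign. After reflecting coordinates, the voters are $\pm(2\cdot\mathbf 1_{[0,\theta)}-1)$, where $[0,\theta)=\prod_j[0,\theta_j)$. Almost surely, $\theta\in[0,1)^q$ gives all their columns. Let $\Gamma$ be the grid of mesh $2^{-L}$ in $[0,1)^q$. To *round* a voter is to round $\theta$ down to $\Gamma$.

A dyadic box $I=\prod_j[i_j2^{-l_j},(i_j+1)2^{-l_j})$ in $[0,1)^q$ has *shape* $(l_j)$ and *indices* $(i_j)$. It is *inner* if all $i_j\ge1$. In that case $I^-$ denotes the box of the same shape with indices $(i_j-1)$.

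By binary expansion, $[0,\theta)$ is the disjoint union of the boxes $I^-$, where $I$ ranges over the dyadic boxes that contain $\theta$ and have only odd indices. We call these boxes $I^-$ the *pieces* of $\theta$. There is at most one piece of each shape. Hence the union $R_W(\theta)$ of the pieces of volume less than $W$ has probability at most $CWL^q$, for $W\ge2^{-L}$.

The *test functions* are $\pm\mathbf 1_{R_W(\theta)}$, for $\theta\in\Gamma$ and $W$ a power of two in $[2^{-L},\Lambda]$.

**Linear classifiers.** Given $\mathbf w$, choose orthonormal coordinates $x=(x^0,\bar x)$, with $\bar x=(x^1,\dots,x^d)$, in which $\mathbf w=e_0$ and the point of Definition 2 is $e_1$. The nearby voters are $h_\theta(x)=\pm\operatorname{sgn}(x^0+\langle\theta,\bar x\rangle)$, with a fixed sign. The parameter $\theta$ ranges over a subset $\Theta$ of a cube centered at $0$, whose side is a small enough constant. By compactness, finitely many such charts cover $\mathcal H$.

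Partition the cube dyadically down to depth $L$, and measure distances in the sup norm. Let $\Gamma$ contain one point of $\Theta$ from each finest cube that meets $\Theta$. To round a voter is to replace it by this representative. The test functions are $h_\theta-h_{\theta'}$ with $\theta,\theta'\in\Gamma$.

The voters of a cube $P$ of side $W$ agree outside a slab $\Delta(P)=\{|x^0+\langle\theta,\bar x\rangle|\le CW\}$, where $\theta$ is the center of $P$. This slab has probability at most $CW$.

**Typical samples.** In both settings there are at most $m^C$ test functions, each bounded by 2. Consider their supports, the slabs $\Delta(P)$, the boxes whose corners are multiples of $2^{-L}$, and the sets $\{\prod_jx^j\le2^{q-l}\}$ for $0\le l\le L$. Call $S$ *typical* if each of these sets $E$ contains at most $2m\Pr(E)+\Lambda$ examples. By Chernoff's bound, this has probability at least $1-m^{-2}$. On a typical sample, rounding changes a column in at most $C\Lambda$ entries.

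### 4.2 A Finite Family of Weight Functions

**Lemma 1.** *There is a set $\mathcal U$ of at most $e^{\Lambda K}$ functions, bounded by $C$ and independent of $S$, with the following property. If $S$ is typical, then for each $u=cf_Q$ with $0\le c\le B$, some $u_0\in\mathcal U$ satisfies*

$$\|u-u_0\|^2\triangleq\sum_i(u-u_0)^2(x_i)+m\,\mathbf E(u-u_0)^2\le\Lambda K .$$

*Proof.* By convexity, rounding all the voters changes $u$ by at most $C\Lambda$ in squared norm. Write each rounded voter as $h^\circ+h'$, as follows.

- In setting (C), take $h'=\pm2\cdot\mathbf 1_{R_W(\theta)}$ with $W$ of order $1/K$.
- In setting (L), take for $h^\circ$ a fixed grid voter in the dyadic cube, with side of order $K^{-1/d}$, that contains $\theta$.

In both cases $|h^\circ|\le1$, and $h^\circ$ is a combination, with bounded coefficients, of a fixed list of $CKL^d$ bounded functions. Moreover $\|h'\|^2\le CK^2L^d$, because $m/K=K^2$ in (C) and $mK^{-1/d}=K^2$ in (L).

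Keep $c\,\mathbf E_Qh^\circ$, and replace $\mathbf E_Qh'$ by an average of $\lceil K\rceil$ independent draws. The expected squared error is at most $CKL^d$, so some choice of draws achieves this bound. Finally, round $c$ and the coefficients to multiples of $m^{-2}$. The number of possible results is at most $\exp(CKL^{d+1})$. $\square$

An approximation in norm does not determine the edges precisely enough, so we correct it.

**Lemma 2.** *There is a set $\mathcal R$ of at most $e^{N_0}$ functions $r(x,y)$, independent of $S$, with $|r|\le C$ and $r(x,1)-r(x,-1)\ge1$, that has the following property. If $S$ is typical, then for each $u$ as above, some $r\in\mathcal R$ satisfies*

$$|\langle r_u-r,v\rangle_S|\le\delta\sqrt t$$

*for all $t\ge1$ and all test functions $v$ with $m\Pr(v\ne0)\le\Lambda^3t$.*

*Proof.* Take $u_0$ from Lemma 1, and let $b_i=(r_u-r_{u_0})(x_i,y_i)$. Then $\sum_ib_i^2\le C\Lambda K$ and $|b_i|\le C_1$ for a constant $C_1$. Normalize each test function as

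$$\bar v=\frac{v}{2\sqrt{2m\Pr(v\ne0)+\Lambda}},$$

so that $\sum_i\bar v(x_i)^2\le1$. Let $\eta=\delta/\Lambda^2$, and start from $g=0$. As long as some $v$ satisfies $\sum_i(b_i-g(x_i))\bar v(x_i)>\eta$, replace $g$ by $g+\eta\bar v$, clipped to $[-C_1,C_1]$.

Each step lowers $\sum_i(b_i-g(x_i))^2$ by at least $\eta^2$, so there are at most $C\Lambda^5\delta^{-2}K$ steps. Put $r=r_{u_0}+g$. The test functions are closed under negation, so $|\langle r_u-r,v\rangle_S|\le2\eta\sqrt{3\Lambda^3t}\le\delta\sqrt t$.

The function $r$ is determined by $u_0$ and by the sequence of test functions used. This leaves at most $e^{N_0}$ possibilities. $\square$

### 4.3 Breaking Ties by Adding Examples

**Definition 3.** *A pattern of size $N\le(2m)^d$ and scale $t\ge\Lambda^7\delta^{-4}$ consists of nonempty finite sets $\mathcal V_1,\dots,\mathcal V_N$ of pairs $(v,o)$. Here $o$ is a real number and $v$ is a test function with $m\Pr(v\neq0)\le\Lambda^3t$. Let*

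$$T_a(r,S)\triangleq\max_{(v,o)\in\mathcal V_a}\big(\langle r,v\rangle_S+o\big).$$

*The pattern is tied for $r$ if $|T_a(r,S)|\le\delta\sqrt t$ for all $a$. It is steerable if there are functions $\varphi_1,\dots,\varphi_N$ on $\mathcal X$ such that, with $\Phi=(\sum_a\varphi_a^2)^{1/2}$:*

1. *$m\,\mathbf E\varphi_a^2\le C$ for all $a$, with a constant common to all patterns;*
2. *$m\,\mathbf E[\Phi\,\mathbf 1_{v\ne0}]\le\delta^2t/\Lambda$ for every $v$ in the pattern;*
3. *the cube $[-1,1]^N$ splits into at most $\Lambda^N$ parts such that, for all $a$ and $(v,o)\in\mathcal V_a$, the quantity*
$$e_{a,v}(\zeta)\triangleq\sum_b\zeta_b\,m\,\mathbf E[\varphi_bv]-\zeta_a\sqrt t$$
*varies by at most $\delta\sqrt t$ as $\zeta$ ranges over one part.*

Condition 3 lets us move each maximum $T_a$ separately by adding examples to the sample. Condition 2 keeps the random effect of these examples small. Condition 1 makes their addition hard to detect.

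**Lemma 3.** *For each $r\in\mathcal R$ and each fixed steerable pattern,*

$$\Pr\big(|T_a(r,S)|\le2\delta\sqrt t\ \text{ for all }a\big)\le9\sqrt m\,(\Lambda^2\delta)^{N/2}.$$

*Proof.* Let $S$ be a Poisson process of intensity $mD$ instead, and let $p$ be the probability of the event for this process. The process has exactly $m$ points with probability at least $1/(3\sqrt m)$. It therefore suffices to show that $p\le3(\Lambda^2\delta)^{N/2}$.

*Choosing the shifts.* Let $\zeta$ be uniform among the points of $11\delta\,\mathbb Z^N$ whose coordinates lie in $[-1/\ln m,1/\ln m]$. Put $s_\zeta=\sum_a\zeta_a\varphi_a$, and let $\tilde s_\zeta$ be $s_\zeta$ clipped to $[-\Phi,\Phi]$. Integrating Hoeffding's inequality gives, at each $x$,

$$\mathbf E_\zeta|s_\zeta-\tilde s_\zeta|\le2\Phi\,e^{-(\ln m)^2/2}.$$

We also have $m\,\mathbf E\Phi\le\sqrt{CmN}$. Hence at least half of the vectors $\zeta$ satisfy $m\,\mathbf E|s_\zeta-\tilde s_\zeta|\le1$. One part in condition 3 contains a set $Z$ of such vectors with

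$$|Z|\ge\tfrac12(11\,\delta\Lambda\ln m)^{-N}.$$

*Adding examples.* For each $x$, choose a label $y(x)$ such that $\bar r(x)\triangleq r(x,y(x))$ satisfies $|\bar r(x)|\ge1/2$. For $\zeta\in Z$, define

$$\lambda_\zeta=\frac{\Phi+\operatorname{sgn}(\bar r)\,\tilde s_\zeta}{|\bar r|}\in[0,4\Phi].$$

Let $S_\zeta$ be an independent Poisson process of examples $(x,y(x))$, whose intensity is $m\lambda_\zeta$ times the law of $x$. Then $\langle r,v\rangle_{S_\zeta}$ has mean $m\,\mathbf E[(\Phi\operatorname{sgn}\bar r+\tilde s_\zeta)v]$. Its summands are bounded by $C$, and its variance is at most $C\delta^2t/\Lambda$ by condition 2.

Since $\delta\sqrt t\ge\Lambda$, Bernstein's inequality bounds the probability of a deviation larger than $\delta\sqrt t$ by $2e^{-\Lambda/C}$. So with probability at least $1/2$, no test function of the pattern deviates by that much.

*Recovering the shift.* Fix $\zeta^0\in Z$. Define $\tilde T_a$ like $T_a$, with each offset $o$ replaced by

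$$o-m\,\mathbf E[\Phi\operatorname{sgn}(\bar r)v]-e_{a,v}(\zeta^0).$$

These statistics do not depend on $\zeta$. Let $E_\zeta$ be the set of samples on which $|\tilde T_a-\zeta_a\sqrt t|\le5\delta\sqrt t$ for all $a$. The sets $E_\zeta$ are disjoint, because the mesh is $11\delta$.

Suppose that $S$ satisfies the event of the lemma and that $S_\zeta$ has no large deviation. Then $S\cup S_\zeta\in E_\zeta$. Indeed, the original maximum contributes an error of at most $2\delta\sqrt t$. The deviation, the clipping and condition 3 each contribute at most $\delta\sqrt t$. Thus $\Pr(S\cup S_\zeta\in E_\zeta)\ge p/2$.

*Changing the measure.* The likelihood ratio between Poisson processes of intensities $(1+g)\,mD$ and $mD$ has second moment $\exp(m\,\mathbf Eg^2)$ under the latter. Here the label noise and condition 1 give $m\,\mathbf Eg^2\le m\,\mathbf E\lambda_\zeta^2/\kappa\le CN$. By the Cauchy-Schwarz inequality,

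$$(p/2)^2\le e^{CN}\Pr(S\in E_\zeta).$$

Summing over the disjoint events gives $p^2\le4e^{CN}/|Z|\le8(\Lambda^2\delta)^N$. $\square$

**Proposition 2.** *For each $N\ge N_0$, fix a collection of at most $\delta^{-N/4}$ steerable patterns of size $N$, independently of $S$. With probability at least $1-1/m$, the sample is typical and none of these patterns is tied for any $r_u$.*

*Proof.* On a typical sample, Lemma 2 turns a tie for $r_u$ into the event of Lemma 3 for some $r\in\mathcal R$. We have $\Lambda^2\le\delta^{-1/6}$. So the union of these events has probability at most $\sum_{N\ge N_0}9\sqrt m\,e^{N_0}\delta^{N/6}\le m^{-2}$. $\square$

## 5 COUNTING THE VOTERS OF MAXIMAL EDGE

We now prove Theorem 1. In each setting we describe a collection of steerable patterns and work on the event of Proposition 2. Fix $u$, $\gamma$ and a chart. Call a voter *active* if its edge is within $\gamma$ of the maximum. Set

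$$t_0\triangleq\gamma^2\Lambda^7\delta^{-4}.$$

For $t\ge t_0$ we have $\gamma+C\Lambda\le\delta\sqrt t$. We may assume that $t_0\le m/2$, since a rank never exceeds $m$. We treat charts with sign $+$. For the other sign, negate the test functions and the $\varphi_a$.

### 5.1 Conjunctions

A box is *occupied* if it contains the parameter of an active voter. Let $k(w)$ be the number of occupied inner dyadic boxes of volume at least $w$, over all shapes.

An inner box can be *grown* by repeatedly passing to the dyadic parent in a coordinate whose index is at least 2. Each step doubles the volume and keeps the box inner. The process can stop only at a *corner box*, whose indices all equal 1. There is at most one corner box of each shape.

**The pattern.** Fix a shape of volume $w$ with $t\triangleq mw\ge t_0$. Sort its occupied inner boxes by their indices modulo 3, and let $I_1,\dots,I_N$ be the largest of these $3^q$ classes. We claim that

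$$N<\max\big\{N_0,\ \big(k(\Lambda w)+(L+1)^q\big)\ln m\big\}. \tag{2}$$

Suppose not. Let $\mathcal O$ be the set of occupied inner boxes of volume at least $\Lambda w$. Record the integers

$$n_I=\lfloor\langle r_u,\mathbf 1_{I^-}\rangle_S\rfloor\quad(I\in\mathcal O),\qquad n_*=\big\lfloor\max_\theta\langle r_u,\mathbf 1_{[0,\theta)}\rangle_S\big\rfloor .$$

Call a piece *large* if its volume is at least $\Lambda w$. For each $\theta\in\Gamma\cap I_a$ whose large pieces all have the form $I^-$ with $I\in\mathcal O$, put into $\mathcal V_a$ the pair

$$v=\mathbf 1_{R_{\Lambda w}(\theta)},\qquad o=\sum_{I^-\text{ a large piece of }\theta}n_I\ -\ n_* .$$

We have $m\Pr(v\ne0)\le\Lambda^2t$.

The number $\langle r_u,v\rangle_S+o$ is within $(L+1)^q+1$ of

$$\langle r_u,\mathbf 1_{[0,\theta)}\rangle_S-\max_{\theta'}\langle r_u,\mathbf 1_{[0,\theta')}\rangle_S .$$

This difference is never positive. The rounding of an active parameter in $I_a$ stays in $I_a$ and has the same large pieces, so it contributes to $\mathcal V_a$. For it, the difference is at least $-\gamma-C\Lambda$. Hence the pattern is tied for $r_u$.

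**Steerability.** Let $p(x)$ be the density of the $q$ attributes. Let $\sigma_{a,j}$ equal $1$ on the dyadic interval just before the $j$-th side of $I_a$ and $-1$ on the one just after it, both of the same length as that side. Let it be $0$ elsewhere. On the unit cube, define

$$\varphi_a(x)=\frac{1}{p(x)\sqrt t}\prod_j\sigma_{a,j}(x^j).$$

The box $I_a$ is inner, so the preceding intervals lie in $[0,1]$. Therefore $m\,\mathbf E[\varphi_a\mathbf 1_{[0,\theta)}]$ equals $\sqrt t$ for $\theta\in I_a$, and equals $0$ for $\theta\in I_b$ with $b\ne a$.

Condition 1 is immediate. The supports of the $\varphi_a$ are disjoint, so $\Phi\le C/\sqrt t$. This gives $m\,\mathbf E[\Phi\mathbf 1_{v\neq0}]\le C\Lambda^2\sqrt t\le\delta^2t/\Lambda$, which is condition 2.

For condition 3, note that $-e_{a,v}(\zeta)$ is a sum of at most $(L+1)^q$ of the numbers $\sum_b\zeta_b\,m\,\mathbf E[\varphi_b\mathbf 1_{I^-}]$, with $I\in\mathcal O$. Split the cube according to the integer parts of these numbers. Since $|\mathcal O|\le N/\ln m$, this gives at most $(Cm)^{|\mathcal O|}\le\Lambda^N$ parts.

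**The number of patterns.** There are at most $m^{C(|\mathcal O|+1)}\le e^{CN}$ choices for the chart, the shape, the set $\mathcal O$ and the recorded integers.

By growing, each $I_a$ lies in a box of volume at most $\Lambda w$ that belongs to $\mathcal O$ or is a corner box. This leaves at most $\Lambda(|\mathcal O|+(L+1)^q)\le\Lambda N$ candidates, and so at most $(3\Lambda)^N$ choices for the set $\{I_a\}$.

Letting these data range over all their possible values gives a collection that does not depend on $S$. It has at most $\Lambda^{2N}\le\delta^{-N/4}$ patterns of size $N$. Proposition 2 now gives a contradiction, which proves (2).

**From boxes to rank.** Summing (2) over shapes gives

$$k(w)\le CL^q\big(N_0+k(\Lambda w)\ln m\big)\qquad\text{whenever }mw\ge t_0 .$$

Let $w$ be the power of two with $t_0\le mw<2t_0$. After at most $1/\beta+1$ iterations the volume exceeds 1, so $k(w)\le\Lambda N_0$.

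Consider a piece $I^-$ of an active parameter, of volume less than $w$. Grow $I$ until it reaches volume $w$ or becomes a corner box. In the first case, $I^-$ lies in an occupied inner box of volume $w$ with each side doubled downward. In the second case, it lies in $\{\prod_jx^j\le2^qw\}$. So all these small pieces together contain at most $Ct_0(k(w)+L^q)$ examples.

The active columns lie in the span of the constant vector, of at most $k(w)$ pieces of volume at least $w$, and of the unit vectors of those examples. Their rank is at most

$$Ct_0\Lambda N_0=C\gamma^2\Lambda^{14}\delta^{-6}K .$$

Summed over the charts, this is at most $\gamma^2m^{\chi+\alpha}$. This proves Theorem 1 in setting (C). $\square$

### 5.2 Linear Classifiers

We need functions that raise the edges near one hyperplane and barely affect the others.

**Lemma 4.** *Let $J=8d+5$. For each cube $I$ of side $w$ and center $\theta_I$ in a chart, there is a function $\phi_I$, bounded by $C$ and supported in $\{|x^0+\langle\theta_I,\bar x\rangle|\le Cw\}$, such that*

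$$\mathbf E[\phi_Ih_\theta]=w\,\psi\big((\theta-\theta_I)/w\big).$$

*Here $\psi(b)=1$ for $\|b\|_\infty\le1$, and $|\psi(b)|\le C\|b\|_\infty^{-J}$ for all $b\neq0$.*

*Proof.* Near $e_1$, use the coordinates $\xi=x^0/x^1$ and $z=\bar x/x^1=(1,z')$. Then $h_\theta=\operatorname{sgn}(\xi+\langle\theta,z\rangle)$, and $(\xi,z')$ has a density $p$ that is bounded below near $0$.

Let $\omega$ be a smooth probability density for $z'$, supported in a small neighborhood of $0$. Let $G$ be a smooth, compactly supported function that equals 1 on $[-d,d]$ and satisfies $\int G(s)s^jds=0$ for $0\le j<J$. One obtains $G$ by correcting a cutoff function outside $[-d,d]$. Set

$$\phi_I=\frac{\omega(z')}{2p(\xi,z')}\,G'\Big(-\frac{\xi+\langle\theta_I,z\rangle}{w}\Big)$$

on $\{x^1>0\}$, and $\phi_I=0$ elsewhere. If the chart is small enough, the support lies where $p$ is bounded below. Integrating over $\xi$ gives the formula, with $\psi(b)=\int\omega(z')G(\langle b,z\rangle)\,dz'$. Clearly $\psi(b)=1$ when $\|b\|_\infty\le1$.

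Now let $b=(b_1,b')$ be large. If $\|b'\|_\infty\le\|b\|_\infty/(2d)$, then $\langle b,z\rangle$ lies outside the support of $G$, so $\psi(b)=0$. Otherwise, $\langle b,z\rangle$ has a smooth density under $\omega$, whose $J$-th derivative is at most $C\|b\|_\infty^{-J-1}$. Taylor's formula and the vanishing moments give the decay. For $d=1$ there is no $z'$, and $\psi=G$. $\square$

We also use the following estimate. Two slabs of widths $Cw\le CW$, whose central parameters are at distance $\ell$, intersect in a set of probability at most

$$Cw\,\frac{W}{W+\ell}. \tag{3}$$

If $\ell$ is at most a large multiple of $W$, this is the bound for the thinner slab alone. Otherwise, project onto the plane of the two normals. The intersection projects into a parallelogram of area at most $CwW/\ell$ near the origin, where the projected density is bounded. For $d=1$ the intersection is then empty.

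Let $A$ be a set of active parameters of the chart with linearly independent columns. A cube is *occupied* if it meets $A$. The voters of a cube agree outside its slab, so

$$\text{a dyadic cube of side }\ell\ge\Lambda/m\text{ contains at most }Cm\ell\text{ points of }A. \tag{4}$$

Consider the levels obtained by repeatedly dividing the side of the chart by $\Lambda$. A cube $P$ of side $W$ has $\Lambda^d$ *children*, of side $W/\Lambda$. Its dyadic subcubes of side $w\triangleq W/\Lambda^2$ are its *cells*. Let $M\triangleq\lceil(d+1)/\beta\rceil$, a constant. Call $P$ *crowded* if it has more than $2^dM$ occupied children.

**Lemma 5.** *At each level with $t\triangleq mw\ge t_0$, at most $2^{d+1}\Lambda^{10}\delta^{-4}N_0$ cubes are crowded.*

*Proof.* Each crowded cube has $M+1$ occupied children whose indices agree modulo 2. Keep a fraction at least $2^{-d}$ of the crowded cubes, for which this parity class is the same. All the chosen children are then at mutual distance at least $\Lambda w$.

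*Thinning.* By (4) and a sum over dyadic distances, each kept cube $P$ satisfies

$$\sum_{P'}\frac{W}{W+\operatorname{dist}(P,P')}\le CmWL\le\Lambda^3t ,$$

where $P'$ ranges over the kept cubes. Select each of them independently with probability $\pi=\delta^4\Lambda^{-10}$. Given that $P$ is selected, the sum over selected cubes has expectation at most $1+\pi\Lambda^3t\le2\delta^4\Lambda^{-7}t$. Discard the selected cubes whose sum exceeds $\delta^4\Lambda^{-6}t$. By Markov's inequality, some outcome leaves a family $\mathcal P$ that contains a fraction at least $\pi/2$ of the kept cubes and satisfies

$$\sum_{P'\in\mathcal P}\frac{W}{W+\operatorname{dist}(P,P')}\le\delta^4\Lambda^{-6}t\qquad\text{for all }P\in\mathcal P. \tag{5}$$

*The pattern.* For $P\in\mathcal P$, let $\theta_P\in\Gamma$ be the rounding of a point of $A$ in the first chosen child. In each of the other $M$ children, pick an occupied cell. This gives $N=M|\mathcal P|$ cells $I_a$. For $I_a\subset P$, set

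$$\mathcal V_a=\{(h_\theta-h_{\theta_P},\,0):\theta\in\Gamma\cap I_a\}.$$

These test functions vanish outside $\Delta(P)$, and $m\Pr(\Delta(P))\le\Lambda^3t$. The edge of $\theta_P$ and the largest edge in $\Gamma\cap I_a$ are both within $\gamma+C\Lambda$ of the maximum. So the pattern is tied for $r_u$.

*Steerability.* Take $\varphi_a=\phi_{I_a}/\sqrt t$, which satisfies condition 1. By (3) and (5), $\mathbf E[\Phi^2\mathbf 1_{\Delta(P)}]\le Cw\delta^4\Lambda^{-6}$. The Cauchy-Schwarz inequality then gives

$$m\,\mathbf E[\Phi\mathbf 1_{\Delta(P)}]\le Cm\sqrt{Ww}\,\delta^2\Lambda^{-3}=C\delta^2t/\Lambda^2,$$

which implies condition 2. By Lemma 4 and the separation of the children,

$$|e_{a,v}(\zeta)|\le C\sqrt t\sum_{j\ge1}j^{d-1}(j\Lambda)^{-J}\le\delta\sqrt t/2 .$$

So condition 3 holds with a single part.

*The number of patterns.* Apart from the chart and the level, a pattern is specified by $|\mathcal P|$ grid points and by $M$ cells in the cube of each. The number of choices is at most

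$$C\big((2m)^d\Lambda^{2dM}\big)^{|\mathcal P|}\le\Lambda^{(2d+1)N}=\delta^{-N/4}.$$

The choices that satisfy (5) and the separation condition form a collection that does not depend on $S$. Proposition 2 gives $N<N_0$. Hence there are at most $2^{d+1}N_0/\pi$ crowded cubes. $\square$

Let $k_j$ be the number of occupied cubes at level $j$. As long as Lemma 5 applies,

$$k_{j+1}\le2^dM\,k_j+C\Lambda^{d+10}\delta^{-4}N_0 .$$

There are at most $1/\beta$ such levels. So $k_j\le C\Lambda^{d+10}\delta^{-4}N_0$ still holds at the first level where $mW<\Lambda^2t_0$. Applying (4) at that level gives

$$|A|\le C\Lambda^{d+12}\delta^{-4}N_0t_0=C\gamma^2\Lambda^{81d+65}K .$$

Summed over the charts, this is at most $\gamma^2m^{\chi+\alpha}$. This completes the proof of Theorem 1. $\square$

## 6 RELATIONS WITH OTHER APPROACHES

Representer theorems give solutions with $m+1$ voters, even when $\mathcal H$ is infinite [Rosset et al., 2007]. Sharper bounds on the support of the Lasso use conditions such as the sparse Riesz condition [Zhang and Huang, 2008]. This condition fails here, since two voters may differ on a single example. Later work on the $\mathcal C$-bound, such as Viallard et al. [2021], aims at tighter risk certificates.

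The closest earlier results come from Stein's formula [Meyer and Woodroofe, 2000, Zou et al., 2007, Tibshirani and Taylor, 2012]. For Gaussian labels and one fixed amount of regularization, they lead to the same exponents in expectation. Proposition 1 shows that they do not transfer to binary labels in general. They also give no control that is uniform over the hyperparameter.

Polyanskiy and Wu [2020] found a similar automatic sparsity for maximum likelihood in mixture models. Han et al. [2026] treat Gaussian mixtures in all dimensions, and Jiang [2026] treats a randomly reweighted estimator. These results concern smooth components, whereas here the objective is piecewise constant in the inputs.

Another line of work constructs sparse approximate solutions, by sampling [Makovoz, 1996], discrepancy minimization [Grønlund et al., 2019] or greedy selection [Li and Siegel, 2024]. It does not bound the support of the optimum. Conjunctions are also the basis functions of the highly adaptive lasso [Benkeser and van der Laan, 2016], and Fang et al. [2021] proved least squares risk bounds for them that correspond to the exponent $1/3$.

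Several of our tools are borrowed. Lemma 1 is Makovoz's refinement of Maurey's sampling argument. Lemma 2 is the boosting proof of weak regularity [Trevisan et al., 2009]. Lemma 3 combines the sprinkling idea of percolation theory with anti-concentration by change of measure, as in Chatterjee [2019]. The functions of Lemma 4 are localized versions of ridgelets [Candès, 1999]. The dyadic decomposition of boxes and the volume comparison of Appendix A are classical. To our knowledge, the joint bound on many ties and the multiscale count of Section 5 are new.

## 7 CONCLUSION

Consider noisy binary labels, a fixed dimension, the density conditions of Definition 2, and $\mu$ bounded away from zero. We have shown that the worst-case size of a basic solution of CqBoost's program then has exponent $1/3$ for stumps and conjunctions, and $d/(2d+1)$ for linear classifiers. This sparsity comes from the optimization problem itself and needs no early stopping. It depends on the geometry of the voters, since a small VC dimension does not imply it.

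Our constants are too large to predict the sizes seen on small data sets. It remains open whether the factor $m^{o(1)}$ can be made polylogarithmic, and how the size depends on $\mu$ as $\mu$ tends to zero. General decision trees are also open, because they can isolate single examples as the voters of Proposition 1 do.

## References

D. Benkeser and M. van der Laan. The highly adaptive lasso estimator. In *DSAA*, 2016.

E. J. Candès. Harmonic analysis of neural networks. *Applied and Computational Harmonic Analysis*, 1999.

S. Chatterjee. A general method for lower bounds on fluctuations of random variables. *Annals of Probability*, 2019.

A. Demiriz, K. P. Bennett, and J. Shawe-Taylor. Linear programming boosting via column generation. *Machine Learning*, 2002.

B. Fang, A. Guntuboyina, and B. Sen. Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy-Krause variation. *Annals of Statistics*, 2021.

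A. Grønlund, K. G. Larsen, and A. Mathiasen. Optimal minimal margin maximization with boosting. In *ICML*, 2019.

Y. Han, Y. Shen, and Y. Wu. Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566, 2026.

H. Jiang. Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures. arXiv:2610.01088, 2026.

A. Lacasse, F. Laviolette, M. Marchand, P. Germain, and N. Usunier. PAC-Bayes bounds for the risk of the majority vote and the variance of the Gibbs classifier. In *NIPS*, 2006.

F. Laviolette, M. Marchand, and J.-F. Roy. From PAC-Bayes bounds to quadratic programs for majority votes. In *ICML*, 2011.

Y. Li and J. W. Siegel. Entropy-based convergence rates of greedy algorithms. *Mathematical Models and Methods in Applied Sciences*, 2024.

Y. Makovoz. Random approximants and neural networks. *Journal of Approximation Theory*, 1996.

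M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Annals of Statistics*, 2000.

Y. Polyanskiy and Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.

S. Rosset, G. Swirszcz, N. Srebro, and J. Zhu. $\ell_1$ regularization in infinite dimensional feature spaces. In *COLT*, 2007.

J.-F. Roy, M. Marchand, and F. Laviolette. A column generation bound minimization approach with PAC-Bayesian generalization guarantees. In *AISTATS*, 2016.

C. Shen and H. Li. Boosting through optimization of margin distributions. *IEEE Transactions on Neural Networks*, 2010.

C. Shen, H. Li, and A. van den Hengel. Fully corrective boosting with arbitrary loss and regularization. *Neural Networks*, 2013.

R. J. Tibshirani and J. Taylor. Degrees of freedom in lasso problems. *Annals of Statistics*, 2012.

L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *CCC*, 2009.

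P. Viallard, P. Germain, A. Habrard, and E. Morvant. Self-bounding majority vote learning algorithms by the direct minimization of a tight PAC-Bayesian C-bound. In *ECML PKDD*, 2021.

C.-H. Zhang and J. Huang. The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Annals of Statistics*, 2008.

H. Zou, T. Hastie, and R. Tibshirani. On the "degrees of freedom" of the lasso. *Annals of Statistics*, 2007.

## APPENDIX A: PROOF OF THEOREM 2

We keep the notation of Section 4. Let $d'=1$ in setting (C) and $d'=d$ in setting (L), so that $m=K^{2+1/d'}$. Distances and volumes are taken in $L^2$ of the input distribution.

**A target far from all sparse votes.** Take $N$ of order $K/\Lambda^2$ and $w$ of order $N^{-1/d'}$. There are $g_1,\dots,g_N\in\operatorname{conv}\mathcal H$ that span a parallelepiped of volume at least $(\sqrt w/C)^N$:

- In setting (C), take the indicators of disjoint intervals of length $w$ for one attribute. Each is half the difference of two stumps, and they are orthogonal.
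- In setting (L), take the voters at the centers of cubes $I_a$ of side $w$, spaced by a large constant times $w$. By Lemma 4, the matrix $(\mathbf E[\phi_{I_a}g_b]/w)_{a,b}$ has a unit diagonal and absolute off-diagonal row sums at most $1/2$. Its determinant is therefore at least $2^{-N}$ in absolute value. Since $\mathbf E\phi_{I_a}^2\le Cw$, Hadamard's inequality gives the volume bound.

Fix a voter $h_0$, and let $\mathcal F=\frac14h_0+\frac18\operatorname{conv}\{\pm g_a\}$. This set lies in $\operatorname{conv}\mathcal H$, and its $N$-dimensional volume is at least $(\sqrt w/(CN))^N$. A ball of radius $s$ in dimension $N$ has volume at most $(Cs/\sqrt N)^N$. So if $s$ is a small enough multiple of $\sqrt{w/N}$, covering $\mathcal F$ requires at least $2^N$ balls of radius $2s$. This choice satisfies $ms^2\ge\Lambda^2K/C$.

By rounding the voters and the weights, the votes with at most $k$ voters can be covered by $m^{Ck}$ balls of radius $C/\sqrt m\le s$. For $k=\lfloor K/\Lambda^3\rfloor$, this number is less than $2^N$. Hence some $f^*\in\mathcal F$ is at distance at least $s$ from every such vote. Draw the labels with $\mathbf E[y|x]=f^*(x)$. The noise condition holds because $1/8\le|f^*|\le3/8$.

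**The solutions are close to the target.** Let $\hat Q$ minimize $\sum_i(y_i-f_Q(x_i))^2=m(1-2\mu_1+\mu_2)$, and set $\mu=\mu_1(\hat Q)$. Every solution of (1) for this $\mu$ also minimizes the squared loss. Comparing with $f^*$ and using Hoeffding's inequality gives $2\mu\ge\mathbf E(f^*)^2-o(1)$. So $\mu\ge1/200$.

Let $u=f_Q$ for any such solution, and let $\xi=y-f^*(x)$. Optimality gives

$$\sum_i(u-f^*)^2(x_i)\le2\langle\xi,u-f^*\rangle_S .$$

Take $u_0$ from the proof of Lemma 1. By Hoeffding's inequality given the inputs, all the functions $h'$ of that proof satisfy $|\langle\xi,h'\rangle_S|\le CKL^{d}$. Up to rounding, $u-u_0$ is a difference of two averages of such functions. Hence $|\langle\xi,u-u_0\rangle_S|\le\Lambda K$. Together with Lemma 1, these inequalities give

$$\sum_i(u_0-f^*)^2(x_i)-4\langle\xi,u_0-f^*\rangle_S\le6\Lambda K .$$

For a fixed $u_0$, the left side is a sum of bounded i.i.d. terms of mean $\mathbf E(u_0-f^*)^2$, whose variance is at most $C$ times this mean. Bernstein's inequality and a union bound over $\mathcal U$ give $m\,\mathbf E(u_0-f^*)^2\le C\Lambda K$. By Lemma 1 again,

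$$m\,\mathbf E(u-f^*)^2\le C\Lambda K<ms^2 .$$

Each of the events used fails with probability at most $m^{-2}$. Outside them, every solution has more than $K/\Lambda^3\ge m^{\chi-\alpha}$ voters. $\square$
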